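# Differentiation of Sampled Signals in Log-Concave Noise with Asymptotically Best High-Confidence Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies causal differentiation of a signal with bounded $n$-th derivative from equally spaced samples with independent, identically distributed noise. For every known log-concave noise density, the smallest error that can be guaranteed for all signals with probability $1-\delta$ is shown to equal the value of a convex program, up to a factor that tends to one as $\delta\to0$. The convergence is uniform in the density, the derivative bound, the sampling period and the number of samples. For uniformly distributed noise, this accuracy is attained for all $\delta\le1/4$ at once by the midpoint of the derivative values consistent with the samples, which also has the best deterministic worst-case accuracy. A variant that does not know the noise amplitude is also constructed. As the sampling period tends to zero, it is asymptotically optimal both among exact differentiators under arbitrary bounded noise and, for $\delta$ vanishing at most polynomially fast, among all differentiators under uniform noise.

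## I. Introduction

The accuracy with which derivatives can be estimated from noisy measurements limits the performance of observers and output feedback controllers. For bounded noise and a bounded higher derivative, error bounds are available for sliding-mode [2] and high-gain [3] differentiators. Haimovich, Seeber, Aldana-López and Gómez-Gutiérrez [1] found the best worst-case accuracy of first-order differentiation from samples. They attained it with the midpoint of an interval computed by linear programming, a central estimate in the sense of set-membership theory [6]. Seeber and Haimovich then constructed optimal exact differentiators, which need no noise bound, of first [4] and arbitrary [5] order.

These limits come from noise that is matched to the signal, and they persist however fast one samples. Measurement noise is often random. The error of a subtractively dithered quantizer, for example, is independent and uniformly distributed [7]. It is then natural to ask for the best accuracy that holds for every signal with high probability, and whether worst-case design must be abandoned to reach it.

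For Gaussian noise, linear estimators are nearly optimal [8], and exact asymptotic constants are known [9]. Optimality up to a constant factor extends to Poisson and discrete observations [10]. Large-deviation efficiency has been studied for a fixed model and error threshold as the number of samples grows [11]. For bounded noise, set-membership estimates of finitely many parameters have been analyzed probabilistically [12], [13]. Jumps in the noise density are known to allow faster nonparametric rates [14], [15], and an exact constant is known for estimating monotone boundaries [16].

The present paper determines the best high-confidence accuracy, with its leading constant, for every differentiation order and every log-concave noise density. This class contains the Gaussian, Laplace, uniform, triangular and truncated Gaussian densities. One finite-sample inequality covers all of them, however few or many samples are relevant to the estimate. For uniform noise, the worst-case design turns out to be asymptotically optimal without any retuning.

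The lower bound is Le Cam's two-point bound, and its comparison with attainable accuracy follows Donoho and Liu [17]. Building estimators from finitely many tests goes back to Le Cam [18], and confidence limits based on monotone likelihood ratios to Huber [19]. The main new step is a family of tests whose size does not depend on the noise density or on the number of samples.

**Notation:** For a function $g$, the vector of its samples is $\mathbf g=[g(t_0),\dots,g(t_k)]^T$. For vectors, $y\preceq x$ means that every $y_j$ lies between $0$ and $x_j$. For a nonempty bounded $S\subset\mathbb R$, $\operatorname{mid}S=(\inf S+\sup S)/2$; otherwise $\operatorname{mid}S=0$. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $u/v$ stays between positive constants. The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line.

## II. Problem Statement and Formulation

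### A. Problem statement

Fix integers $n\ge2$, $1\le i\le n-1$, $k\ge n-1$ and reals $L,T>0$. Let $\mathcal S_L$ be the set of functions $f:\mathbb R_{\ge0}\to\mathbb R$ whose derivative $f^{(n-1)}$ exists and has Lipschitz constant $L$. The measurements of $f\in\mathcal S_L$ are
$$m_j=f(t_j)+\eta_j,\qquad t_j=jT,\qquad j=0,\dots,k.$$
The $\eta_j$ are independent with a common log-concave density $p$, taken upper semicontinuous. Their joint density is $P(z)=\prod_jp(z_j)$.

A *differentiator* is any Borel map $D$ from $\mathbf m=[m_0,\dots,m_k]^T$ to an estimate of $f^{(i)}(t_k)$. Its accuracy at confidence $1-\delta$ is
$$E_\delta(D)=\inf\Big\{r\ge0:\ \sup_{f\in\mathcal S_L}\Pr\big(|D(\mathbf m)-f^{(i)}(t_k)|>r\big)\le\delta\Big\}.$$

**Problem 1.** Determine $E_\delta^*=\inf_DE_\delta(D)$ for small $\delta$, including the leading constant, and find differentiators that attain it.

### B. Signals that are hard to distinguish

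The measurement distributions of two signals with samples $x$ and $-x$ have the overlap
$$A(x)=\int\min\{P(z-x),P(z+x)\}\,dz .$$
Throughout, $\kappa=\ln\frac1{2\delta}$. Define
$$\omega(\kappa)=\sup\{g^{(i)}(t_k):\ g\in\mathcal S_L,\ A(\mathbf g)>e^{-\kappa}\}.\tag{1}$$
By Lemma 1 below, (1) is a convex program.

### C. Bounded and uniform noise

For a noise bound $N$, define the *midpoint differentiator* and the deterministic worst-case accuracy by
$$D_N(\mathbf m)=\operatorname{mid}\{f^{(i)}(t_k):f\in\mathcal S_L,\ \|\mathbf m-\mathbf f\|_\infty\le N\},$$
$$H(L,N)=\sup\{g^{(i)}(t_k):g\in\mathcal S_L,\ \|\mathbf g\|_\infty\le N\}.$$
Half the difference of two consistent signals is admissible in the definition of $H$. Hence the error of $D_N$ is at most $H(L,N)$ for every noise bounded by $N$. No differentiator has a smaller bound, since $g$ and $-g$ can both produce $\mathbf m=0$. For $n=2$, $H$ is computed in [1].

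If the noise is uniform on $[-N,N]$, then
$$A(x)=\prod_{j=0}^k\max\{0,\,1-|x_j|/N\}.\tag{2}$$
Thus $\omega(\infty)=H(L,N)$, and the deterministic problem is the case $\delta=0$.

## III. Main Results

### A. Derivation of the proposed differentiator

The differentiator $D_N$ keeps every signal whose residual $\mathbf m-\mathbf f$ lies in a cube. For general noise, the cube is replaced by a set defined through likelihood comparisons. Let $\Omega$ be the interior of the support of $P$. Given a finite set $\mathcal G=-\mathcal G\subset\mathbb R^{k+1}$, put
$$\mathcal Z=\{z\in\Omega:\ P(z-2\gamma)<P(z)\text{ for all }\gamma\in\mathcal G\},$$
$$D_{\mathcal G}(\mathbf m)=\operatorname{mid}\{f^{(i)}(t_k):f\in\mathcal S_L,\ \mathbf m-\mathbf f\in\mathcal Z\}.\tag{3}$$
The set $\mathcal Z$ is open, so the endpoints in (3) are semicontinuous and $D_{\mathcal G}$ is Borel.

### B. Best accuracy for log-concave noise

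**Theorem 1.** *There is a constant $C_n$, depending only on $n$, such that the following holds for every log-concave density $p$, all $L,T,k,i$ as above, and $0<\delta\le1/4$. Let $\varepsilon_\delta=C_n\kappa^{-n/(2n+2)}$.*

*a) Every differentiator satisfies $E_\delta(D)\ge\omega(\kappa)$.*

*b) For a suitable $\mathcal G$, $E_\delta(D_{\mathcal G})\le(1+\varepsilon_\delta)\,\omega(\kappa)$.*

*c) If $p$ is even, then $\omega(\kappa)\le\tilde\omega(\kappa)\le(1+\sqrt{2/\kappa})\,\omega(\kappa)$, where*
$$\tilde\omega(\kappa)=\sup\Big\{g^{(i)}(t_k):g\in\mathcal S_L,\ \sum_{j=0}^kb(g(t_j))<\kappa\Big\},\qquad b(s)=-\ln\int\!\sqrt{p(z-s)p(z+s)}\,dz.$$

Items a) and b) solve Problem 1: at high confidence, a single pair of signals $\pm g$ determines the best accuracy, as it does for bounded noise. Item c) replaces the $(k+1)$-dimensional integral in (1) by one separable constraint.

### C. Uniform noise

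The differentiator $D_{\mathcal G}$ depends on $\delta$, and $\mathcal Z$ need not be convex. Both drawbacks disappear for uniform noise.

The term *fast sampling* will refer to the limit
$$T\to0,\qquad\kappa\to\infty,\qquad\kappa T\to0,\qquad t_k\in[\underline t,\overline t],$$
with $L,N>0$ and $0<\underline t<\overline t$ fixed. Define
$$c_{n,i}=\sup\Big\{|\varphi^{(i)}(0)|:\varphi\in\mathcal S_1,\ \int_0^\infty|\varphi|\le1\Big\},\qquad r(\kappa)=c_{n,i}\,L^{\frac{i+1}{n+1}}(NT\kappa)^{\frac{n-i}{n+1}}.$$

**Theorem 2.** *Let the noise be uniform on $[-N,N]$.*

*a) For all $L,N,T,k$ and all $0<\delta\le1/4$ simultaneously,*
$$E^*_\delta\le E_\delta(D_N)\le(1+\varepsilon_\delta)E_\delta^*.$$

*b) Under fast sampling, $E_\delta(D_N)\sim E_\delta^*\sim r(\kappa)$.*

*c) Let $r_T=r\big(\frac{\ln(1/T)}{n+1}\big)$, fix $\varepsilon\in(0,1)$, and let $T\to0$. Consider the largest error over all sampling instants in $[\underline t,\overline t]$. For $D_N$, it exceeds $(1+\varepsilon)r_T$ with probability tending to zero, uniformly in $f\in\mathcal S_L$. For any choice of differentiators at these instants, it exceeds $(1-\varepsilon)r_T$ with probability tending to one, for suitable signals in $\mathcal S_L$ depending on $T$.*

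Thus $D_N$ has the best deterministic guarantee and is also asymptotically best under uniform noise, with no bandwidth or confidence level to select. For first-order differentiation, the Appendix gives $c_{2,1}\approx1.887$ in closed form, so that
$$r_T\approx1.308\,\big(L^2NT\ln(1/T)\big)^{1/3}.$$
This is the counterpart, for uniform noise, of the limit $2\sqrt{NL}$ in [1].

### D. Unknown noise amplitude

Theorem 2 requires the exact value of $N$. To dispense with it, set
$$\nu(f)=\|\mathbf m-\mathbf f\|_\infty,\quad\hat N=\min_{f\in\mathcal S_L}\nu(f),\quad\theta=k^{-\frac{2n+1}{2n+3}},\quad\bar H(\nu)=(1+k^{-1/2})H(2L,\nu).$$
The minimum exists because the sample vectors form the sum of a subspace and a compact set. Let $D^\circ(\mathbf m)$ be the point nearest to $D_{(1+\theta)\hat N}(\mathbf m)$ in the interval
$$I(\mathbf m)=\bigcap_{f\in\mathcal S_L}\big\{y:\ |y-f^{(i)}(t_k)|\le\bar H(\nu(f))\big\}.\tag{4}$$
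Intersecting intervals in this way is the device of McShane's extension theorem [20]. The differentiator $D^\circ$ uses neither $N$ nor $\delta$.

**Theorem 3.** *The interval (4) is nonempty, and the following holds.*

*a) For every $N\ge0$, every $f\in\mathcal S_L$ and every noise sequence bounded by $N$, the error of $D^\circ$ is at most $(1+k^{-1/2})H(2L,N)$.*

*b) For uniform noise of any fixed amplitude $N>0$, $E_\delta(D^\circ)\sim E_\delta^*$ under fast sampling with $\kappa=O(\ln(1/T))$.*

Item a) is the sampled counterpart of the optimality studied in [4], [5]. By Rolle's theorem, it gives an error $O(T^{n-i})$ without noise. Conversely, a differentiator with noise-free error at most $e_0$ has worst-case error at least $H(2L,N)-e_0$. Indeed, if $e\in\mathcal S_{2L}$ and $\|\mathbf e\|_\infty\le N$, the data $\mathbf e/2$ arise both from $e/2$ without noise and from $-e/2$ with noise $\mathbf e$.

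Hence, as $T\to0$, $D^\circ$ is asymptotically worst-case optimal among differentiators whose noise-free error vanishes. By item b), it also matches every differentiator that knows the noise to be uniform and knows its amplitude.

## IV. Proof of Theorem 1

The proof first turns the constraint in (1) into a norm. Two symmetry properties of this norm then suffice to construct $\mathcal G$.

Two classical results are used. By Prékopa's theorem [21], integrating a log-concave function over some of its variables gives a log-concave function. By the Kolmogorov–Tikhomirov theorem [22], for $0<s\le1$, the functions on $[0,1]$ whose derivatives of orders $0,\dots,n-1$ are bounded by $1$, the last being $1$-Lipschitz, are covered by $\exp(Cs^{-1/n})$ uniform balls of radius $s$.

### A. The lower bound and the norm

Let $g$ be admissible in (1) and $0\le r<g^{(i)}(t_k)$. No estimate is within $r$ of both $g^{(i)}(t_k)$ and $-g^{(i)}(t_k)$. The failure probabilities for $g$ and $-g$ therefore sum to at least $A(\mathbf g)>2\delta$. This proves item a).

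Call a norm on $\mathbb R^{k+1}$ *regular* if it is invariant under permutations of the coordinates and $y\preceq x$ implies $\|y\|\le\|x\|$.

**Lemma 1.** *Let $0<\kappa<\infty$. The set $\{x:A(x)>e^{-\kappa}\}$ is the open unit ball of a regular norm $\|\cdot\|$, and*
$$A(x)\le e^{-\kappa\|x\|}\quad\text{if }\|x\|\ge1,\tag{5}$$
$$\omega(\kappa')\le(\kappa'/\kappa)\,\omega(\kappa)\quad\text{if }\kappa'\ge\kappa.\tag{6}$$

*Proof.* The function $A$ is continuous, even and permutation invariant. It equals $1$ at the origin and vanishes at infinity. Its integrand is log-concave in $(z,x)$, so $A$ is log-concave. The set is therefore the open unit ball of a permutation invariant norm.

For $u,v\ge0$,
$$\int\min\{u\,p(z_j-x_j),\,v\,p(z_j+x_j)\}\,dz_j\le\min\{u,v\}.$$
Thus setting coordinates of $x$ to zero does not decrease $A$. Every $y\preceq x$ is a convex combination of vectors obtained in this way, which proves regularity.

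Finally, $A(sx)\ge A(x)^s$ for $0<s\le1$. Taking $s=1/\|x\|$ gives (5), and taking $s=\kappa/\kappa'$ gives (6). ∎

Write $\omega=\omega(\kappa)$. It is positive, and it is finite by interpolation at $n$ samples. By homogeneity, every $g$ with Lipschitz $g^{(n-1)}$ satisfies
$$|g^{(i)}(t_k)|\le\omega\max\{\|\mathbf g\|,\ \|g^{(n)}\|_\infty/L\}.\tag{7}$$

For a regular norm, let $\Lambda(M)$ be the norm of a vector with $M$ ones and all other entries zero. Then $\Lambda$ is nondecreasing, and $\Lambda(M')\le R\Lambda(M)$ whenever $M'\le RM$ with $R$ an integer. Treating positive and negative entries separately gives
$$\|x\|\le2\Lambda(M)\|x\|_\infty\quad\text{if $x$ has at most $M$ nonzero entries},\tag{8}$$
$$s\Lambda(M)\le2\|x\|\quad\text{if $|x_j|\ge s$ for $M$ indices}.\tag{9}$$
Put $a_h=1/\Lambda(h+1)$. For an interval $J$, let $\mathbf g_J$ be $\mathbf g$ with the samples outside $J$ set to zero.

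**Lemma 2.** *Consider any regular norm. Let $J=[t_j,t_{j+h}]\subset[0,t_k]$ with $h\ge n-1$. If $g\in\mathcal S_L$ and $\|\mathbf g_J\|\le2$, then*
$$|g^{(l)}|\le C\,\frac{a_h+L(hT)^n}{(hT)^l}\quad\text{on }J,\qquad l=0,\dots,n-1.$$

*Proof.* Let $q=\lfloor(h+n)/(2n-1)\rfloor$, so that $q\ge1$ and $h+1\le4nq$. The interval $J$ contains $n$ groups of $q$ consecutive samples, with $q-1$ unused samples between neighboring groups. By (9), each group contains a sample at which $|g|\le4/\Lambda(q)\le16na_h$.

These $n$ instants are at least $hT/(4n)$ apart. The polynomial $\pi$ of degree less than $n$ that interpolates $g$ at them therefore satisfies $|\pi^{(l)}|\le Ca_h(hT)^{-l}$ on $J$. By Rolle's theorem, each $(g-\pi)^{(l)}$ with $l<n$ has a zero in $J$. Repeated integration gives $|(g-\pi)^{(l)}|\le L(hT)^{n-l}$. ∎

### B. A small family of tests

Return to the norm of Lemma 1. Let $h$ be the smallest integer in $[n-1,k]$ with $L(hT)^n\ge a_h$, and let $h=k$ if there is none. Write $a=a_h$. Since $a_{h-1}\le2a_h$,
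$$a\le L(hT)^n\ \text{ if }h<k,\qquad L(hT)^n\le2^{n+1}a\ \text{ if }h>n-1.\tag{10}$$
For $0<\varepsilon\le1$ and a sufficiently large $C_1\ge1$ depending only on $n$, define
$$R=\lceil C_1/\varepsilon\rceil,\qquad K=\min\{k,Rh\},\qquad W=[t_{k-K},t_k],\qquad d=\frac{\varepsilon a}{8R}.$$

**Lemma 3.** *There is a finite set $\mathcal G=-\mathcal G$ with the following properties.*

*a) $\ln|\mathcal G|\le C\varepsilon^{-1-2/n}$.*

*b) $\|\gamma\|\ge1+\varepsilon/2$ for all $\gamma\in\mathcal G$.*

*c) Let $g\in\mathcal S_L$ satisfy $|g^{(i)}(t_k)|\ge(1+\varepsilon)\omega$, and let $x\in\mathbb R^{k+1}$ satisfy $|x_j-g(t_j)|\le d$ for all $t_j\in W$. Then $\gamma\preceq x$ for some $\gamma\in\mathcal G$.*

*Proof. Step 1: every $g$ as in c) has $\|\mathbf g_W\|\ge1+\varepsilon$.* If $K=k$, this follows from (7). Otherwise $K=Rh<k$. Suppose that $\|\mathbf g_W\|<1+\varepsilon$. Lemma 2 and (10) give $|g^{(l)}|\le CL(hT)^{n-l}$ on $W$ for $l<n$.

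Take a smooth $\chi$ with values in $[0,1]$ that vanishes up to $t_{k-K}$, equals $1$ near and after $t_k$, and satisfies $|\chi^{(l)}|\le C(RhT)^{-l}$ for $l\le n$. By the Leibniz rule,
$$|(\chi g)^{(n)}|\le(1+C/R)L<(1+\varepsilon)L$$
when $C_1$ is large enough. By regularity, the samples of $\chi g$ have norm at most $\|\mathbf g_W\|$. Applying (7) to $\chi g$ yields $|g^{(i)}(t_k)|<(1+\varepsilon)\omega$, a contradiction.

*Step 2: a net.* Let
$$\mathcal K=\{\mathbf g_W:\ g\in\mathcal S_L,\ 1+\varepsilon\le\|\mathbf g_W\|\le2\}.$$
This set contains a $d$-net $\mathcal Y$ for $\|\cdot\|_\infty$ with
$$\ln|\mathcal Y|\le CR(a/d)^{1/n}\le C\varepsilon^{-1-2/n}.\tag{11}$$
To see this when $h>n-1$, cover $W$ by at most $R$ subintervals of $h$ sampling periods each. By Lemma 2 and (10), the restriction of $g/a$ to each of them, rescaled to $[0,1]$, has all derivatives up to order $n$ bounded by $C$. The Kolmogorov–Tikhomirov theorem, applied on each subinterval, gives (11).

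When $h=n-1$, the vectors in $\mathcal K$ are supported on at most $Rn$ fixed coordinates, and each entry is bounded by $2/\Lambda(1)\le2na$. A grid gives $\ln|\mathcal Y|\le Rn\ln(Ca/d)$, which implies (11). In both cases, the centers can be taken in $\mathcal K$ by starting from a cover of radius $d/2$.

*Step 3: shrinking the net.* For $y\in\mathcal Y$, put
$$\gamma(y)_j=\operatorname{sign}(y_j)\max\{|y_j|-2d,\,0\},$$
and let $\mathcal G=\{\pm\gamma(y):y\in\mathcal Y\}$. Item a) follows from (11). By (8),
$$\|y-\gamma(y)\|\le4d\Lambda(K+1)\le4dR/a=\varepsilon/2,$$
which gives b).

For c), Step 1 provides $s\in(0,1]$ with $s\mathbf g_W\in\mathcal K$. Choose $y\in\mathcal Y$ within $d$ of this vector. Then $|sx_j-y_j|\le2d$ for $t_j\in W$, and $y_j=0$ elsewhere. Hence $\gamma(y)\preceq sx\preceq x$. ∎

### C. The upper bound

Take $\mathcal G$ from Lemma 3. For each $\gamma\in\mathcal G$, (5) gives
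$$\Pr\big(P(\eta-2\gamma)\ge P(\eta)\big)\le\int\min\{P(z),P(z-2\gamma)\}\,dz=A(\gamma)\le2\delta e^{-\varepsilon\kappa/2}.$$
By Lemma 3a) and a union bound, there is $C_0\ge1$, depending only on $n$, such that
$$\Pr(\eta\notin\mathcal Z)\le\delta/2\qquad\text{whenever }\kappa\ge C_0\varepsilon^{-2-2/n}.\tag{12}$$

Next, the set in (3) has diameter at most $2(1+\varepsilon)\omega$ for every $\mathbf m$. Otherwise, there are $f_1,f_2\in\mathcal S_L$ whose residuals $z=\mathbf m-\mathbf f_1$ and $z'=\mathbf m-\mathbf f_2$ lie in $\mathcal Z$, and for which $g=(f_2-f_1)/2$ satisfies the hypothesis of Lemma 3c). Pick $\gamma\in\mathcal G$ with $\gamma\preceq\mathbf g$.

Since $z'=z-2\mathbf g$, the numbers $z_j-2\gamma_j$ and $z_j'+2\gamma_j$ lie between $z_j$ and $z_j'$ and have the sum $z_j+z_j'$. Log-concavity of $p$, applied in each coordinate, gives
$$P(z-2\gamma)\,P(z'+2\gamma)\ge P(z)\,P(z').$$
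This contradicts $z,z'\in\mathcal Z$, because $\pm\gamma\in\mathcal G$.

If $\eta\in\mathcal Z$, the true derivative belongs to the set in (3), so the error is at most $(1+\varepsilon)\omega$. For $\kappa\ge C_0$, the choice $\varepsilon=(C_0/\kappa)^{n/(2n+2)}$ proves item b).

For $\ln2\le\kappa<C_0$, use the design for $\kappa'=C_0$ and $\varepsilon=1$. By (6), its accuracy is at most $2\omega(C_0)\le(2C_0/\ln2)\,\omega(\kappa)$. This is covered by enlarging $C_n$.

### D. The case of an even density

Let $\rho(x)=\int\sqrt{P(z-x)P(z+x)}\,dz=\exp(-\sum_jb(x_j))$. Since $A\le\rho$, one has $\omega\le\tilde\omega$.

For the converse, fix $x$ with $\rho(x)>e^{-\kappa}$. Then $A(x)=e^{-u}$ for some finite $u\ge0$. The function
$$B(s)=\int\min\{e^sP(z-x),\,e^{-s}P(z+x)\}\,dz$$
is log-concave by Prékopa's theorem and even because $P$ is even. Thus $B(s)\le B(0)=e^{-u}$. Clearly also $B(s)\le e^{-|s|}$. Integrating first over $s$ gives
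$$e^{-\kappa}<\rho(x)=\frac12\int_{\mathbb R}B(s)\,ds\le(1+u)e^{-u}.$$
The right-hand side decreases in $u$. It is at most $e^{-\kappa}$ at $u=\kappa+\sqrt{2\kappa}$, because $e^{\sqrt{2\kappa}}\ge1+\sqrt{2\kappa}+\kappa$. Hence $\tilde\omega(\kappa)\le\omega(\kappa+\sqrt{2\kappa})$, and (6) proves item c). ∎

## V. Proofs of Theorems 2 and 3

### A. The midpoint differentiator

**Lemma 4.** *Let the noise be uniform on $[-N,N]$, take $\mathcal G$ from Lemma 3, and let $\eta\in\mathcal Z$. If $g\in\mathcal S_L$ satisfies*
$$|\eta_j-2g(t_j)|\le N+2d\qquad\text{for all }t_j\in W,\tag{13}$$
*then $|g^{(i)}(t_k)|<(1+\varepsilon)\omega$. Consequently, if a set contains the true value $f^{(i)}(t_k)$ and consists of values $f^{(i)}(t_k)+2g^{(i)}(t_k)$ with such $g$, its midpoint has error at most $(1+\varepsilon)\omega$.*

*Proof.* Choose $x$ with $|x_j-g(t_j)|\le d$ and $|\eta_j-2x_j|\le N$ on $W$, and with $x_j=0$ elsewhere. If the first claim fails, Lemma 3c) gives $\gamma\preceq x$. Then $\eta-2\gamma\in[-N,N]^{k+1}$, so $P(\eta-2\gamma)=P(\eta)$, contrary to $\eta\in\mathcal Z$.

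For the second claim, the two endpoints lie on opposite sides of the true value, each within $2(1+\varepsilon)\omega$ of it. ∎

Every consistent signal has the form $f+2g$ with $g\in\mathcal S_L$ satisfying (13). Theorem 2a) therefore follows from Theorem 1a), Lemma 4 and (12), with the choices made in Section IV-C.

### B. Fast sampling

First consider a function $\varphi$ admissible in the definition of $c_{n,i}$. Every unit interval contains $n$ points, at least $1/(2n)$ apart, at which $|\varphi|\le2n$. Interpolation as in Lemma 2 bounds all derivatives of order less than $n$ by $C$. In particular, $0<c_{n,i}<\infty$.

Extend a nearly extremal $\varphi$ to negative arguments by its Taylor polynomial of degree $n-1$. Multiplication by a cutoff of width $S$ around the origin increases the bound on the $n$-th derivative by $O(1/S)$. Dividing by a number slightly larger than one thus gives, for every $\varepsilon>0$, a compactly supported $\varphi$ on $\mathbb R$ with
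$$|\varphi^{(n)}|\le1,\qquad\int_0^\infty|\varphi|<1,\qquad|\varphi^{(i)}(0)|>(1-\varepsilon)c_{n,i}.\tag{14}$$

Now put
$$\tau=(NT\kappa/L)^{1/(n+1)},\qquad\Delta=T/\tau,\qquad\beta=L\tau^n/N=\kappa\Delta.$$
All three tend to zero under fast sampling, and $r(\kappa)=c_{n,i}L\tau^{n-i}$. With $g(t)=L\tau^n\varphi((t_k-t)/\tau)$, formula (2) turns the constraint in (1) into
$$\Delta\sum_{j=0}^k\frac{-\ln(1-\beta|\varphi(j\Delta)|)}{\beta}<1.\tag{15}$$
For $\varphi$ as in (14), the left-hand side tends to $\int_0^\infty|\varphi|$. Hence $\liminf\omega/r(\kappa)\ge1$.

Conversely, (15) implies $\Delta\sum_j|\varphi(j\Delta)|\le1$. Lemma 2, applied with the norm $\Delta\|\cdot\|_1$ and $h=\lceil1/\Delta\rceil$, bounds the derivatives of such $\varphi$ uniformly on $[0,t_k/\tau]$. By the Arzelà–Ascoli theorem, any sequence of them has a subsequence that converges locally in $C^{n-1}$. The limit belongs to $\mathcal S_1$, and convergence of Riemann sums on bounded intervals shows that its $L^1$ norm is at most one. Hence $\limsup\omega/r(\kappa)\le1$, which proves Theorem 2b).

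For later use, (2) gives $a_h=N(1-e^{-\kappa/(h+1)})$. The integer $h$ of Section IV-B therefore satisfies $hT\sim\tau$ and $a\sim L\tau^n$. For fixed $\varepsilon$, it follows that
$$KT\asymp\tau,\qquad d\asymp\tau^n.\tag{16}$$

### C. The largest error over an interval

Let $\kappa_T=\ln(1/T)/(n+1)$, and let $\tau$ correspond to $\kappa_T$.

For the upper bound, choose $O(1/\tau)$ sampling instants in $[\underline t,\overline t]$ such that every sampling instant in this interval follows one of them by at most $\varepsilon\tau$. At each chosen instant, apply Lemma 4 with $\kappa=(1+\varepsilon)\kappa_T$ to the derivatives of orders $l=i,\dots,n-1$. By (12), the total failure probability is $O(T^{\varepsilon/(n+1)})$, independently of $f$.

A signal $f+2g$ that is consistent up to $t_k$ is also consistent up to the preceding chosen instant $s$. Outside the failure event, Section V-B therefore gives
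$$|g^{(l)}(s)|\le(1+O(\varepsilon))\,c_{n,l}L\tau^{n-l},\qquad l=i,\dots,n-1.$$
Taylor's formula yields $|g^{(i)}(t_k)|\le(1+O(\varepsilon))r_T$. As in Lemma 4, the same bound holds for the error of the midpoint. Since $\varepsilon$ is arbitrary, the upper bound follows.

The lower bound uses many independent perturbations, as in [9]. Take $\varphi$ from (14) and set
$$f(t)=\sum_{l=1}^M\sigma_lL\tau^n\varphi\big((s_l-t)/\tau\big).$$
Here the $\sigma_l$ are independent fair signs, and $s_1<\dots<s_M$ are $M\asymp1/\tau$ sampling instants for which the terms are supported in disjoint subintervals of $[\underline t,\overline t]$. Then $f\in\mathcal S_L$. An error of at most $(1-\varepsilon)r_T$ at $s_l$ identifies $\sigma_l$.

Condition on the other signs and on the noise outside the $l$-th subinterval. By causality, this fixes the errors at $s_1,\dots,s_{l-1}$. By the calculation in (15), the two conditional distributions of the data up to $s_l$ have overlap at least $e^{-u\kappa_T}$, for some fixed $u<1$ and all small $T$. All $M$ errors are therefore at most $(1-\varepsilon)r_T$ with probability at most
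$$\big(1-\tfrac12T^{u/(n+1)}\big)^M\to0 .$$
Some fixed choice of signs satisfies the same bound. This proves Theorem 2c). ∎

### D. The case of unknown amplitude

The function $H(2L,\cdot)$ is nonnegative, nondecreasing and concave. It is thus subadditive and satisfies $H(2L,s\nu)\le sH(2L,\nu)$ for $s\ge1$. For $f_1,f_2\in\mathcal S_L$,
$$|f_1^{(i)}(t_k)-f_2^{(i)}(t_k)|\le H\big(2L,\nu(f_1)+\nu(f_2)\big)\le\bar H(\nu(f_1))+\bar H(\nu(f_2)).$$
The compact intervals in (4) intersect pairwise, so they have a common point. The interval belonging to the true signal gives Theorem 3a).

For item b), fix $\varepsilon\in(0,1]$ and let $f$ be the true signal. Implied constants may depend on $n,L,N,\underline t,\overline t,\varepsilon$. Note that $k\asymp1/T$ and $\hat N\le N$.

*Step 1: the amplitude estimate.* Let $q=\lfloor c\,\theta^{1/n}/T\rfloor$ with a small constant $c>0$. Then $q\to\infty$ and $q\theta\to0$. Divide the samples into blocks, each consisting of $n+1$ consecutive groups of $q$ samples. Call a block *alternating* if, for each $l=0,\dots,n$, its $l$-th group contains an instant $s_l$ at which $(-1)^l\eta\ge N(1-\theta/4)$.

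Each sample meets this condition with probability $\theta/8$. The blocks are independent, and the expected number of alternating blocks is of order
$$(k/q)(q\theta)^{n+1}\asymp k^{n+1}\theta^{n+2}=k^{1/(2n+3)}.$$
An alternating block thus exists except with probability at most $\exp(-c'k^{1/(2n+3)})$, for some $c'>0$.

Suppose that one exists and that $\nu(\tilde f)\le N(1-\theta/2)$ for some $\tilde f\in\mathcal S_L$. Then $e=\tilde f-f$ satisfies $(-1)^le(s_l)\ge N\theta/4$. All terms of the divided difference $e[s_0,\dots,s_n]$ have the same sign, so
$$\frac{2L}{n!}\ge|e[s_0,\dots,s_n]|\ge\frac{N\theta}{4((n+1)qT)^n}\ge\frac{N}{4((n+1)c)^n}.$$
This is impossible for small $c$. Hence $\hat N>N(1-\theta/2)$, and
$$N\le(1+\theta)\hat N\le(1+\theta)N.\tag{17}$$

*Step 2: the midpoint.* Since $\theta=o(k^{-n/(n+1)})$, (16) gives $\theta N\le2d$ for small $T$. By (17), the set that defines $D_{(1+\theta)\hat N}(\mathbf m)$ meets the conditions of Lemma 4. If $\eta\in\mathcal Z$, its midpoint has error at most $(1+\varepsilon)\omega$.

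*Step 3: the projection.* Let $\ell=\lceil k^{1/4}\rceil$. Except with probability at most $2(k+1)2^{-\ell}$, every $\ell$ consecutive noise values include both signs.

Take any $\tilde f\in\mathcal S_L$, and put $e=\tilde f-f$ and $\nu=\nu(\tilde f)$. By Step 1, $\nu\ge N/2$, so $\|\mathbf e\|_\infty\le3\nu$. Lemma 2, applied with a multiple of $\|\cdot\|_\infty$ and $h=k$, gives $|e^{(1)}|=O(\nu)$ on $[0,t_k]$, uniformly in $\tilde f$.

Moreover, $e(t_j)\le\nu$ wherever $\eta_j\le0$, and $e(t_j)\ge-\nu$ wherever $\eta_j\ge0$. For small $T$, it follows that
$$\|\mathbf e\|_\infty\le(1+O(\ell T))\,\nu\le(1+k^{-1/2})\,\nu.$$
Thus $|e^{(i)}(t_k)|\le\bar H(\nu)$, and $f^{(i)}(t_k)\in I(\mathbf m)$. Projection onto $I(\mathbf m)$ therefore cannot increase the error.

Because $\kappa=O(\ln k)$, the exceptional events of Steps 1 and 3 eventually have total probability at most $\delta/2$. Together with (12), this gives $E_\delta(D^\circ)\le(1+\varepsilon)\omega$. Theorem 1a) completes the proof. ∎

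## VI. Comparisons

Throughout this section, the noise is uniform on $[-N,N]$.

### A. Linear programming differentiator

For $n=2$, Algorithm 1 of [1] returns the midpoint of the range of $f_k^1$ subject to
$$|f_{j-1}-f_j+Tf_j^1|\le LT^2/2,\qquad|f_j^1-f_{j-1}^1|\le LT,\qquad|f_j-m_j|\le N$$
on the last $\min\{k,\hat K\}+1$ samples. The recommended window has $\hat K\ge\lfloor2\sqrt{N/L}/T\rfloor$. The true signal satisfies these constraints, but they are weaker than those defining $D_N$.

**Proposition 1.** *For any such $\hat K$, this algorithm has accuracy $E_\delta\sim E_\delta^*$ under fast sampling.*

*Proof.* For a feasible point, put $g_j=(f_j-f(t_j))/2$ and $g_j^1=(f_j^1-f^{(1)}(t_j))/2$. These satisfy the first two constraints, and $|\eta_j-2g_j|\le N$.

Let $g\in\mathcal S_L$ have $g(t_k)=g_k$ and a piecewise linear derivative that interpolates the $g_j^1$. The samples of $g$ also satisfy the first constraint, so $|g(t_j)-g_j|\le(k-j)LT^2$. Fix $\varepsilon$. By (16), for small $T$ the window contains $W$, and $KLT^2=O(\tau T)\le d$. Thus (13) holds, and the claim follows from Lemma 4 and (12). ∎

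### B. Linear differentiators

Linear high-gain, algebraic, Savitzky–Golay and Kalman differentiators are affine functions of the measurements.

**Proposition 2.** *Fix $L,N,\underline t,\overline t$. There is $c>0$ such that, for small $T$, $t_k\in[\underline t,\overline t]$ and $\delta\le1/16$, every affine differentiator has $E_\delta\ge c\,T^{(n-i)/(2n+1)}$.*

*Proof.* Let $D(\mathbf m)=v_0+v^T\mathbf m$. Its error is a bias plus the symmetric variable $X=v^T\eta$, which has variance $s^2=N^2\|v\|_2^2/3$ and fourth moment at most $3s^4$. The Paley–Zygmund inequality gives $\Pr(|X|\ge s/2)\ge3/16$. By symmetry, $E_\delta\ge s/2$, and $E_\delta$ is also at least the absolute bias of any signal. Comparing the biases of $g$ and $-g$ yields
$$|g^{(i)}(t_k)|\le E_\delta+\|v\|_2\|\mathbf g\|_2\le E_\delta\big(1+2\sqrt3\,\|\mathbf g\|_2/N\big).$$
Take $g(t)=L\sigma^n\varphi((t_k-t)/\sigma)$, with $\varphi$ from (14) and $\sigma=T^{1/(2n+1)}$. Then $\|\mathbf g\|_2=O(1)$ and $|g^{(i)}(t_k)|\asymp\sigma^{n-i}$. ∎

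For $n=2$, no tuning of a linear differentiator therefore improves on the order $T^{1/5}$, whereas the midpoint attains $(T\kappa)^{1/3}$.

## VII. Conclusion

For independent, identically distributed log-concave noise, the best high-confidence accuracy of differentiation from samples was determined at every order, up to a factor that tends to one uniformly in the remaining problem data. For uniform noise, the worst-case optimal midpoint differentiator attains it. Under fast sampling with $\ln(1/\delta)=O(\ln(1/T))$, the noise amplitude need not be known.

The proven factor approaches one only at a logarithmic rate in $1/\delta$, and $C_n$ was not optimized. For non-uniform densities, an efficient implementation of (3) remains open.

## Appendix

The constant $c_{2,1}$ belongs to a family of sharp inequalities on the half-line with chattering extremals, cf. [23]. A derivation is included for completeness.

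Let $\zeta\approx0.346$ be the smaller root of $\zeta+1/\zeta=1+\sqrt5$. Let $\Theta$ be the $C^1$ function that vanishes for $s\le0$ and has $\Theta''=(-1)^j$ on $(\zeta^{2j+2},\zeta^{2j})$, $j\in\mathbb Z$. Then $\Theta(\zeta^2s)=-\zeta^4\Theta(s)$, and summing geometric series gives
$$\Theta'(1)=\frac{1-\zeta^2}{1+\zeta^2},\qquad\Theta(1)=\frac{(1-\zeta^2)^3}{2(1+\zeta^2)(1+\zeta^4)}.$$
The equation $\Theta(\zeta)=0$ reduces to $\zeta^4-2\zeta^3-2\zeta^2-2\zeta+1=0$, which holds by the choice of $\zeta$. Convexity on $[\zeta^2,1]$ and self-similarity show that $\Theta$ has sign $(-1)^j$ on $(\zeta^{2j+1},\zeta^{2j-1})$.

Hence $\psi(s)=\Theta(s/\zeta)$ satisfies $\Theta''=\operatorname{sign}\psi$ and $\psi''=-\zeta^{-2}\operatorname{sign}\Theta$ almost everywhere. At $s_0=2\zeta/(1+\zeta^2)$,
$$\psi'(s_0)=0,\qquad\psi(s_0)=\frac{(1-s_0)^2}{2\zeta^2},\qquad\Theta'(s_0)=s_0(1-\zeta).$$
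For any $u$ with $|u''|\le1$, integration by parts gives
$$\psi(s_0)u'(s_0)=\int_0^{s_0}(\psi u''-\psi''u)\le\int_0^{s_0}|\psi|+\zeta^{-2}\int_{-\infty}^{s_0}|u|,$$
with equality for $u=\Theta$. Thus $\Theta$, reflected about $s_0$ and rescaled, is extremal, and $c_{2,1}^3=\Theta'(s_0)^3/V$ with $V=\int_0^{s_0}|\Theta|$.

Now insert $u(s)=\lambda^2\Theta(s_0+(s-s_0)/\lambda)$. The inequality holds for all $\lambda>0$ and is an equality at $\lambda=1$. Differentiating there gives $\psi(s_0)\Theta'(s_0)=3\zeta^{-2}V$. Therefore
$$c_{2,1}=\left(\frac{24\,\zeta^2}{(1-\zeta)^2}\right)^{1/3}\approx1.887 .$$
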